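# Your Policy Regularizer Is Secretly Noise, Exactly When α > 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized policy is known to hedge against an adversary who perturbs the reward in response to the policy. We ask whether chance can take the adversary's place. Is there a fixed distribution of reward errors, never observed by the agent, under which the regularized policy is best for every nominal reward and every attitude to risk? For α-divergence policy regularization in any finite MDP, we show that such a distribution exists if and only if $\alpha>1/2$. It can have a finite moment of order $\kappa$ if and only if $\kappa<\min\{1,2\alpha-1\}$. Thus KL and $\chi^2$ regularization have such an explanation, while Hellinger and reverse KL regularization have none. For KL the errors are explicit, and the return of each policy is a Cauchy variable whose median is the regularized objective. Finally, we classify the regularizers that arise from errors with tails no heavier than Cauchy. KL is the only α-divergence among them.

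## 1 Introduction

Uncertainty about the reward is a common reason to regularize a policy, and convex duality makes this reason precise (Ortega & Lee, 2014; Husain et al., 2021; Derman et al., 2021; Eysenbach & Levine, 2022). For an α-divergence regularizer $\Omega$ of strength $1/\beta$, Brekelmans et al. (2022) identify a set $\mathcal R^\Delta$ of reward perturbations such that

$$
\langle\mu,r\rangle-\tfrac1\beta\Omega(\mu)=\inf_{\Delta r\in\mathcal R^\Delta}\langle\mu,r-\Delta r\rangle ,\tag{1}
$$

where $\mu$ is the occupancy measure of the policy. The worst perturbation changes with the policy. Eq. (1) therefore justifies regularization to an agent who expects the reward error to be chosen against it.

In this work the error is a random vector $\xi$, drawn once, without regard to the policy, and hidden from the agent. We look for identities in distribution of the form

$$
\langle\mu,r-\xi\rangle\ \overset d=\ \langle\mu,r\rangle-\tfrac1\beta\Omega(\mu)-Z ,\tag{2}
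$$

where the law of $Z$ does not depend on $\mu$. Under Eq. (2), the regularized policy maximizes the probability of exceeding every threshold at once, so optimists and pessimists choose the same policy.

Our results are as follows.

- Eq. (2) is also necessary for this agreement across risk attitudes (Prop. 1).
- For KL regularization, an explicit error satisfies Eq. (2) in every MDP (Thm. 1). The set $\mathcal R^\Delta$ then has a description in terms of medians (Sec. 4).
- Our main result decides for every real α whether Eq. (2) is possible, and which moments the error can have (Thm. 2). The impossibility for $\alpha\le1/2$ assumes nothing about tails or dependence.
- Tails of order $1/R$ produce exactly the weighted differences of two KL divergences, up to linear terms (Thm. 3).

The closest precedent is that a weighted average of independent, totally skewed 1-stable variables is shifted by the entropy of the weights (Clifford & Cosma, 2013, Lemma 2.2). Thm. 1 follows quickly from that identity. By Thm. 3, no 1-stable construction reaches any other α, so Thm. 2 needs a different method.

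| Work | Perturbation | Sense of optimality | Regularizer |
|---|---|---|---|
| Brekelmans et al. (2022) | responds to the policy | worst case | any convex one |
| McFadden (1974) | random, seen before acting | best realized action | entropy |
| Delage & Mannor (2010) | Gaussian, unseen | one chosen quantile | standard deviation |
| This work | random, unseen | all quantiles at once | α-divergence iff $\alpha>1/2$ |

*Table 1: Ways of deriving a regularizer from reward perturbations.*

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the maximum norm and $\boldsymbol\pi=3.14\ldots$, keeping $\pi$ for policies. Complex powers and logarithms use the principal branch. Positive constants $c,C$ may change from line to line.

### 2.1 Regularized MDPs

Fix a discounted MDP with finite state space $\mathcal S$ and finite action space $\mathcal A$, where $|\mathcal A|\ge2$. Fix a reference policy $\pi_0>0$ and $\beta>0$. Let $\mathcal P$ be the set of distributions on $\mathcal A\times\mathcal S$, and let $\mathcal M\subset\mathcal P$ be the polytope of normalized occupancy measures. Policies that give every action positive probability yield a dense convex subset $\mathcal M_+\subset\mathcal M$.

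With $\mu(s)=\sum_a\mu(a,s)$, the α-divergence policy regularizer is

$$
\Omega_\alpha(\mu)=\frac1{\alpha(1-\alpha)}\Big(1-\sum_{a,s}\pi_0(a|s)^{1-\alpha}\mu(a,s)^\alpha\mu(s)^{1-\alpha}\Big).\tag{3}
$$

States with $\mu(s)=0$ are omitted. The limits at $\alpha=1$ and $\alpha=0$ are $\mathbb E_{\mu(s)}\mathrm{KL}(\pi\|\pi_0)$ and $\mathbb E_{\mu(s)}\mathrm{KL}(\pi_0\|\pi)$. Up to scale, $\alpha=1/2$ gives the squared Hellinger distance and $\alpha=2$ gives $\chi^2$. Each $\Omega_\alpha$ is convex and lower semicontinuous, and it is continuous when $\alpha>0$.

The regularized problem is

$$
\mathcal{RL}(r)=\max_{\mu\in\mathcal M}\ \langle\mu,r\rangle-\tfrac1\beta\Omega_\alpha(\mu).\tag{4}
$$

The set $\mathcal R^\Delta$ in Eq. (1) consists of the $\Delta r$ with $\langle\mu,\Delta r\rangle\le\Omega_\alpha(\mu)/\beta$ for all $\mu\in\mathcal P$. For KL, this says that $\sum_a\pi_0(a|s)e^{\beta\Delta r(a,s)}\le1$ in each state (Brekelmans et al., 2022, Prop. 1).

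### 2.2 Random Reward Errors

We call $\langle\mu,r-\xi\rangle$ the *return*. It is already averaged over trajectories, and is random only because the reward is uncertain.

**Definition.** A random vector $\xi$ *realizes* a real function $g$ on a subset $M$ of a probability simplex if there is a random variable $Z$ with

$$
\langle\mu,\xi\rangle\overset d=Z+g(\mu)\qquad\text{for all }\mu\in M .
$$

Realizable functions form a vector space that contains the constants, since errors can be rescaled and added independently. In particular, $\beta$ only sets the scale of the error.

## 3 Stochastic Interpretation

### 3.1 Agreement Across Risk Attitudes

Say that $X$ *dominates* $Y$ if $\mathbb P(X>x)\ge\mathbb P(Y>x)$ for all $x$. Equivalently, $X$ is at least as good for every bounded increasing utility. The shift structure in our definition can be recovered from optimal behavior alone.

**Proposition 1.** *For any α and any random $\xi$, the following are equivalent.*

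1. *$\xi$ realizes $\Omega_\alpha/\beta$ on $\mathcal M_+$.*
2. *For every $r$, the return of every maximizer of Eq. (4) dominates the return of every $\mu\in\mathcal M$.*

The proof is in App. A.2.

### 3.2 KL Divergence: An Explicit Error

A *Landau* variable $L$ is the 1-stable variable with

$$
\log\mathbb Ee^{itL}=\psi(t):=-\tfrac{\boldsymbol\pi}2|t|-it\log|t| .
$$

**Theorem 1.** *Let $L_s$ and $L_{a,s}$ be independent Landau variables, and put*

$$
\xi(a,s)=\tfrac1\beta\big(L_s-L_{a,s}-\log\pi_0(a|s)\big).
$$

*For every $\mu\in\mathcal P$ and every $r$, the return is Cauchy with scale $\boldsymbol\pi/\beta$ and median $\langle\mu,r\rangle-\Omega_1(\mu)/\beta$.*

*Proof.* For $c\ge0$,

$$
\psi(ct)=c\,\psi(t)-it\,c\log c.\tag{5}
$$

Hence an average of independent Landau variables with weights $w$ has the law of $L+H(w)$, where $H$ is Shannon entropy. This is the identity of Clifford and Cosma. Applying it to the weights $\mu(s)$ and $\mu(a,s)$ gives

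$$
\beta\langle\mu,\xi\rangle\overset d=L-L'+\sum_{a,s}\mu(a,s)\log\frac{\mu(a,s)}{\mu(s)\pi_0(a|s)}
$$

with $L,L'$ independent. The sum is $\Omega_1(\mu)$, and $L-L'$ has characteristic function $e^{-\boldsymbol\pi|t|}$. ∎

### 3.3 α-Divergence: The Threshold

**Theorem 2.** *Let $\alpha\in\mathbb R$ and $\kappa\ge0$. In any MDP, $\Omega_\alpha/\beta$ is realized on $\mathcal M_+$ by some $\xi$ with $\mathbb E\|\xi\|^\kappa<\infty$ if and only if*

$$
\kappa<\min\{1,\ 2\alpha-1\}.
$$

*In particular, taking $\kappa=0$, it is realizable if and only if $\alpha>1/2$. The error can be chosen to work on all of $\mathcal P$, so its law need not depend on the dynamics, discount or initial distribution.*

Necessity is proved in App. B and sufficiency in App. C. We describe the two ideas here.

**Necessity.** Suppose $0<\alpha<1$, and give probability $p$ to an action that the policy never took. The regularizer changes by order $p^\alpha$. We show that mixing a fraction $p$ of one random variable into another cannot translate its whole law at rate $\sqrt p$ or faster. With a finite moment of order $\kappa<1$, the critical rate is $p^{(1+\kappa)/2}$.

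**Sufficiency.** Fourier inversion gives a *signed* jump measure that produces the desired shift. We make it positive by adding noise whose law is the same for every policy. The main step is to find such noise with enough mass near a coordinate axis. This is possible up to the same exponent $(1+\kappa)/2$.

### 3.4 Errors with Cauchy Tails

Moments do not distinguish $\alpha=1$ from $\alpha>1$, but a finer condition does. Say that $\xi$ has *at most Cauchy tails* if $\sup_{R>0}R\,\mathbb P(\|\xi\|>R)<\infty$.

**Theorem 3.** *Let $M\subset\mathcal P$ be convex. A function $g$ is realized on $M$ by an error with at most Cauchy tails if and only if*

$$
g(\mu)=\langle\mu,b\rangle+\int\langle\mu,y\rangle\log\langle\mu,y\rangle\ (\sigma_+-\sigma_-)(dy).\tag{6}
$$

*Here $b$ is a vector, and $\sigma_\pm$ are finite measures on*

$$
\{y:\ \|y\|=1,\ \langle\mu,y\rangle\ge0\ \text{ for all }\mu\in M\}
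$$

*such that each of $\int\langle\mu,y\rangle\,\sigma_\pm(dy)$ is constant on $M$. In any MDP, $\Omega_\alpha$ has this form on $\mathcal M_+$ if and only if $\alpha=1$.*

See App. D for the proof. After normalization, $\langle\mu,y\rangle\sigma_\pm(dy)$ is a distribution that depends linearly on $\mu$. Up to an affine term, Eq. (6) is thus a weighted difference of two KL divergences. In Thm. 1 the two distributions are $\mu(a,s)$ and $\mu(s)$.

## 4 Examples

**Two actions.** Take the single-state example of Brekelmans et al. (2022), with $r=(1.1,0.8)$, uniform $\pi_0$ and $\beta=1$. Under Thm. 1, all returns are Cauchy with the same scale. The median is $0.407$ for the greedy policy, $0.950$ for $\pi_0$, and $0.961$ for the regularized policy $(0.574,0.426)$. Even a risk-seeking agent prefers the last of these.

**The robust set as a set of medians.** Let $z_\tau=\boldsymbol\pi\tan(\boldsymbol\pi(\tau-\frac12))$. Under Thm. 1, the $\tau$-quantile of the return is

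$$
\langle\mu,r\rangle-\tfrac1\beta\Omega_1(\mu)+\tfrac1\beta z_\tau .\tag{7}
$$

A deterministic $\Delta r$ keeps $\langle\mu,r-\Delta r\rangle$ at or above this quantile for all $\mu\in\mathcal P$ exactly when $\Delta r+z_\tau/\beta\in\mathcal R^\Delta$. That is,

$$
\sum_a\pi_0(a|s)e^{\beta\Delta r(a,s)}\le e^{-z_\tau}\qquad\text{for all }s.\tag{8}
$$

At $\tau=1/2$ we recover $\mathcal R^\Delta$. The adversary may use precisely those perturbations that hurt no $\mu\in\mathcal P$ more than its median loss under the random error.

## 5 Discussion

### 5.1 Entropy Versus Divergence

Entropy regularization and KL regularization to a uniform reference give the same policy but different robust sets. Brekelmans et al. (2022) note that the entropy constraint $\sum_ae^{\beta\Delta r(a,s)}\le1$ of Eysenbach & Levine (2022) excludes even $\Delta r=0$.

Eqs. (7) and (8) show that the two objectives are two quantiles of the same return. Entropy corresponds to $z_\tau=\log|\mathcal A|$, for every $\beta$. For two actions this is $\tau\approx0.569$. The entropy guarantee is measured against an outcome better than the median, and Eq. (8) admits $\Delta r=0$ only when $\tau\le1/2$.

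### 5.2 Related Work

In random utility models, the agent sees the noise and then takes the best action (McFadden, 1974; Hofbauer & Sandholm, 2002). Our agent never sees the noise, and randomizes deliberately. Percentile optimization (Delage & Mannor, 2010) has our information structure, but its optimal policy depends on the chosen quantile. Later extensions of Eq. (1), such as Ashlag et al. (2025), keep the worst-case criterion.

Averages of infinite-mean variables are known to behave unusually. Csörgő & Simons (2006) found that the added value of admissible pooling of St. Petersburg gambles is the entropy of the weights. Chen et al. (2024) proved that averages of independent, identically distributed infinite-mean Pareto variables dominate a single one. Pillai & Meng (2016) gave dependent vectors whose convex combinations are all standard Cauchy, which in our terms realize $g=0$. These works start from a distribution and compute the effect of averaging. Thms. 2 and 3 prescribe the effect and range over all joint distributions.

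The exponent $1/2$ in App. B has the same source as in Beurling's projection theorem and the $\cos\boldsymbol\pi\rho$ theorem, which suggested that argument. We also use the idea of Simons (1977) that the expectation of a difference, when it exists, depends only on the two marginals.

## 6 Conclusion

The adversary behind α-divergence policy regularization can be replaced by an unseen random error exactly when $\alpha>1/2$, and KL requires the lightest tails. The error always has infinite first absolute moment, so we do not propose it as a description of typical reward estimates. The characterization also limits what reward uncertainty can justify. If the error has a finite mean, or if $\alpha\le1/2$, then for some nominal reward and some increasing utility, another policy is strictly preferred to the regularized one.

# Appendix

We set $\beta=1$ throughout.

## A Basic Properties

### A.1 Closure and a Test Segment

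If $\xi$ realizes $g$ on $M$, then $g$ extends continuously to $\overline M$, and $\xi$ realizes the extension. Indeed, if $\mu_n\to\mu$, then $Z+g(\mu_n)$ converges in law to $\langle\mu,\xi\rangle$. Tightness bounds $g(\mu_n)$. The sequence has only one limit point, because distinct translates of a law are distinct.

Choose a state $s_*$ of positive initial probability and an action $a_*$, and put $w=\pi_0(a_*|s_*)\in(0,1)$. Let $\pi^q$ agree with $\pi_0$ outside $s_*$. At $s_*$, it gives $a_*$ probability $q$ and divides the rest in proportion to $\pi_0$. Let $\mu^0,\mu^1$ be the occupancies of $\pi^0,\pi^1$, and define

$$
m_j=\mu^j(s_*)>0,\qquad \mu_p=(1-p)\mu^0+p\mu^1,\qquad m(p)=(1-p)m_0+pm_1 .
$$

Then $\mu_p$ is the occupancy of $\pi^q$ for $q=pm_1/m(p)$, so $\mu_p\in\mathcal M_+$ for $0<p<1$. Moreover,

$$
g_\alpha(p):=\Omega_\alpha(\mu_p)=m(p)\,d(q),
$$

where $d(q)$ is the α-divergence between $(q,1-q)$ and the reference $(w,1-w)$. Since $d''(q)=w^{1-\alpha}q^{\alpha-2}+(1-w)^{1-\alpha}(1-q)^{\alpha-2}$,

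$$
g_\alpha''(p)=\frac{(m_0m_1)^2}{m(p)^3}\,d''(q)=m(p)^{-1-\alpha}\big(b_1p^{\alpha-2}+b_0(1-p)^{\alpha-2}\big)\tag{9}
$$

with $b_0,b_1>0$.

For $\alpha\le0$, the function $g_\alpha$ is unbounded at $0$, so $\Omega_\alpha$ is not realizable. For $0<\alpha<1$, we have $g_\alpha(0)-g_\alpha(p)\sim cp^\alpha$ as $p\downarrow0$.

### A.2 Proof of Prop. 1

If statement 1 holds, then $\alpha>0$ and Eq. (2) extends to $\mathcal M$ by App. A.1. This gives statement 2.

Conversely, fix $\tau\in(0,1)$, and let $q_\tau(\mu)$ be the lower $\tau$-quantile of $-\langle\mu,\xi\rangle$. It is bounded in $\mu$, since $|\langle\mu,\xi\rangle|\le\|\xi\|$. Hence

$$
V_\tau(r)=\sup_{\mu\in\mathcal M}\ \langle\mu,r\rangle+q_\tau(\mu)
$$

is finite and convex. By statement 2, each maximizer $\mu_*$ of Eq. (4) attains this supremum. Thus $V_\tau$ and $\mathcal{RL}$ share a subgradient at every $r$. Their derivatives agree almost everywhere on each line, so $V_\tau-\mathcal{RL}$ is a constant $c_\tau$. It follows that

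$$
q_\tau(\mu_*)=c_\tau-\Omega_\alpha(\mu_*).
$$

Every $\mu\in\mathcal M_+$ is such a maximizer: take $r$ to be a subgradient of $\Omega_\alpha$ at $\mu$. Therefore all quantiles of $\Omega_\alpha(\mu)-\langle\mu,\xi\rangle$ are constant on $\mathcal M_+$. ∎

## B Proof of Thm. 2: Necessity

If $\kappa\ge1$, taking expectations shows that a realized function is affine, contrary to Eq. (9). The case $\alpha\le0$ was settled in App. A.1. What remains is $\kappa<1$ and $0<\alpha\le(1+\kappa)/2$. This case is excluded by the next lemma, applied to $X_j=\langle\mu^j,\xi\rangle$ and $g=g_\alpha-g_\alpha(0)$.

**Lemma 1.** *Let $0\le\kappa<1$ and $\theta=(1+\kappa)/2$. Suppose that $X_0,X_1$ have finite moments of order $\kappa$, and that*

$$
X_p:=(1-p)X_0+pX_1\overset d=X_0+g(p)\qquad(0\le p\le1).
$$

*Then $\liminf_{p\downarrow0}|g(p)|/p^\theta=0$.*

*Proof.* The function $g$ is continuous and $g(0)=0$. Suppose the conclusion fails. Then $g$ has constant sign near $0$. After negating both variables if needed, $g(p)\ge cp^\theta$ for small $p$.

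**Step 1: a test function.** Let $f(z)=(z^\kappa-1)/\kappa$, read as $\log z$ when $\kappa=0$, and let $u(x)=\operatorname{Re}f(1+ix)$. Then

$$
u'(x)=\operatorname{Re}\big[i(1+ix)^{\kappa-1}\big]=|1+ix|^{\kappa-1}\sin\big((1-\kappa)\arctan x\big).
$$

So $u\ge0$ and $|u'|\le1$. The function

$$
\Phi(y)=\mathbb E[u(X_0+y)-u(X_0)]
$$

is therefore finite and continuously differentiable.

We claim that $\Phi'$ takes a negative value. The function $y\mapsto i(1+i(X_0+y))^{\kappa-1}$ is bounded and holomorphic in the lower half-plane. By the Poisson formula, the average of $\Phi'$ under the Cauchy law with center $-R$ and scale $R$ is

$$
\operatorname{Re}\mathbb E\big[i(1+R+i(X_0-R))^{\kappa-1}\big].
$$

Multiplied by $R^{1-\kappa}$, this tends to $u'(-1)<0$ as $R\to\infty$, by bounded convergence. This proves the claim. Adding a common constant to $X_0$ and $X_1$, we may assume $\Phi'(0)<0$.

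We also have

$$
\mathbb E[u(X_p)-u(X_0)]=\Phi(g(p))\tag{10}
$$

whenever the integrand on the left has an integrable negative part. To see this, replace $u$ on both sides by $u_N=\min(u,N)$, for which the equality follows from the hypothesis. The positive and negative parts of $u_N(x)-u_N(x')$ increase to those of $u(x)-u(x')$. Monotone convergence gives Eq. (10).

**Step 2: a pointwise inequality.** Let $S_0,S_1$ be positive $\theta$-stable variables, independent of each other and of $(X_0,X_1)$. They satisfy

$$
\mathbb Ee^{-zS_j}=e^{-z^\theta}\quad(\operatorname{Re}z\ge0),\qquad \mathbb P(S_j>x)\sim \frac{x^{-\theta}}{\Gamma(1-\theta)}
$$

(Feller, 1971, XIII.6). The Laplace transform shows that their negative moments are finite.

Put $W_j=1+iX_j$, and hold the $X_j$ fixed. For $\operatorname{Re}z>0$,

$$
f(z)=\frac1{\Gamma(1-\kappa)}\int_0^\infty(e^{-t}-e^{-tz})\,t^{-1-\kappa}dt .
$$

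Since $\kappa<\theta$, Fubini's theorem gives, for $\varepsilon\ge0$,

$$
\mathbb E_Sf(S_0W_0+\varepsilon S_1W_1)=\frac1{\Gamma(1-\kappa)}\int_0^\infty(e^{-t}-e^{-t^\theta A})\,t^{-1-\kappa}dt,\qquad A=W_0^\theta+\varepsilon^\theta W_1^\theta .
$$

The derivative with respect to $\varepsilon^\theta$ is a positive multiple of $W_1^\theta A^{\kappa/\theta-1}$. Both $W_1^\theta$ and $A$ have argument at most $\theta\boldsymbol\pi/2$ in absolute value. The derivative therefore has argument at most $(2\theta-\kappa)\boldsymbol\pi/2=\boldsymbol\pi/2$ in absolute value, and its real part is nonnegative.

Comparing with $\varepsilon=0$ and writing $T=S_1/S_0$, we obtain

$$
\mathbb E_S\big[S_0^\kappa\,h(\varepsilon T)\big]\ge0,\qquad h(v):=\operatorname{Re}\big[f(W_0+vW_1)-f(W_0)\big].\tag{11}
$$

**Step 3: averaging over $X$.** With $p=v/(1+v)$,

$$
h(v)=(1+v)^\kappa u(X_p)-u(X_0)+f(1+v).
$$

If $\kappa>0$, the integrand in Eq. (11) is jointly integrable, because

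$$
|h(v)|\le C(1+v)^\kappa(1+|X_0|^\kappa+|X_1|^\kappa).
$$

If $\kappa=0$, then $h(v)\ge\log\big|1-v|W_1/W_0|\big|$. The variable $\log T$ has a bounded density, and the negative part of $\log|1-e^x|$ is integrable over $\mathbb R$. So the negative part of $h(\varepsilon T)$ is jointly integrable.

In both cases we may exchange expectations and use Eq. (10) for almost every $v$. The result is

$$
\mathbb E\big[S_0^\kappa J(\varepsilon T)\big]\ge0,\qquad J(v)=(1+v)^\kappa\,\Phi\Big(g\big(\tfrac v{1+v}\big)\Big)+C_0f(1+v),
$$

where $C_0=1+\kappa\,\mathbb Eu(X_0)$ for $\kappa>0$, and $C_0=1$ for $\kappa=0$.

**Step 4: the contradiction.** Since $\Phi'(0)<0$ and $\theta<1$, there is $v_0>0$ such that $J(v)\le-cv^\theta$ for $v\le v_0$. Fix $\kappa'\in(\kappa,\theta)$. For $v>v_0$, we have $J(v)\le Cv^{\kappa'}$.

The stable tail gives $\mathbb E[S_1^{\kappa'};S_1>x]\le Cx^{\kappa'-\theta}$ for all $x>0$. Conditioning on $S_0$,

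$$
\mathbb E\big[S_0^\kappa(\varepsilon T)^{\kappa'};\ \varepsilon T>v_0\big]\le C\varepsilon^\theta\,\mathbb ES_0^{\kappa-\theta}=O(\varepsilon^\theta).
$$

Dividing the inequality of Step 3 by $\varepsilon^\theta$ now gives

$$
\mathbb E\big[S_0^\kappa T^\theta;\ \varepsilon T\le v_0\big]\le C\qquad\text{for all }\varepsilon>0 .
$$

As $\varepsilon\downarrow0$, the left side increases to $\mathbb ES_0^{\kappa-\theta}\cdot\mathbb ES_1^\theta=\infty$, a contradiction. ∎

## C Proof of Thm. 2: Sufficiency

Thm. 1 covers $\alpha=1$. For the other cases it suffices to realize

$$
G(x)=x_1^\alpha(x_1+x_2)^{1-\alpha},\qquad G(x)=0\text{ when }x_1=0,
$$

on the probability simplex in $\mathbb R^3$, by a vector $Y$ with a finite moment of order $\kappa$. Indeed, given $(a,s)$, place $Y_1$ on $(a,s)$, $Y_2$ on the other actions at $s$, and $Y_3$ everywhere else. This realizes $\mu(a,s)^\alpha\mu(s)^{1-\alpha}$ on $\mathcal P$. A linear combination of independent copies then realizes Eq. (3).

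The hypothesis on $\kappa$ lets us fix exponents

$$
\tfrac{1+\kappa}2<\theta_0<\theta_1<\theta_2<\min\{1,\alpha\}.
$$

### C.1 Reduction to a Norm Estimate

Write $t(x)=\sum_ix_i$ and $\hat\nu(x)=\int e^{i\langle x,y\rangle}\nu(dy)$. Call a finite positive measure $\nu$ on $\mathbb R^n$ *neutral* if, for $x\in\mathbb R^n_+$, the value $\hat\nu(x)$ depends only on $t(x)$. Its *cost* is $\int(1+\|y\|)^\kappa\,\nu(dy)$.

For $F:\mathbb R^3_+\to\mathbb C$, let $\|F\|_*$ be the infimum of the cost of a neutral $\nu$ for which some complex measure $\sigma$ satisfies

$$
|\sigma|\le\nu,\qquad\hat\sigma=F\ \text{ on }\mathbb R^3_+,\qquad\hat\sigma=0\ \text{ on }-\mathbb R^3_+ .
$$

This norm dominates the supremum norm. It is countably subadditive, because the witnessing measures can be added. Hence $\mathcal B=\{F:\|F\|_*<\infty\}$ is a Banach space.

Fix a smooth real function $\chi$, supported in $[1/2,2]$, with $\sum_{j\ge0}\chi(2^jt)=1$ for $0<t\le1$. Put $G_0(x)=\chi(t(x))G(x)$.

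**Lemma 2.** *If $G_0\in\mathcal B$, then $G$ is realized by a vector with a finite moment of order $\kappa$.*

*Proof.* Dilating the witnessing measures gives $\|G_0(2^j\cdot)\|_*\le2^{j\kappa}\|G_0\|_*$. Since $\kappa<1$, the function

$$
F=\sum_{j\ge0}2^{-j}G_0(2^j\cdot)
$$

lies in $\mathcal B$. Since $G$ is homogeneous of degree one, $F=G$ where $t(x)\le1$.

Take witnesses $\sigma,\nu$ of finite cost for $iF$. The real measure $\sigma+\bar\sigma$ has transform $\hat\sigma(x)+\overline{\hat\sigma(-x)}=iF(x)$ on $\mathbb R^3_+$. The measure $\lambda=2\nu+\sigma+\bar\sigma$ is positive and has finite cost.

Let $Y'$ be compound Poisson with jump measure $\lambda$. It has a finite moment of order $\kappa$, by subadditivity of $\|\cdot\|^\kappa$. For $x\in\mathbb R^3_+$,

$$
\mathbb Ee^{i\langle x,Y'\rangle}=e^{2\hat\nu(x)-2\hat\nu(0)}\,e^{iF(x)} .
$$

Let $U$ be an independent real variable with all moments, whose characteristic function vanishes outside $[-1,1]$. For example, take its density proportional to $|\hat\phi|^2$, where $\phi\ne0$ is smooth and supported in $[-1/2,1/2]$.

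Set $Y=Y'+(U,U,U)$. For $\mu$ in the simplex and $t\ge0$, neutrality gives

$$
\mathbb Ee^{it\langle\mu,Y\rangle}=\varphi(t)e^{itG(\mu)},
$$

with $\varphi$ independent of $\mu$. For $t>1$, both sides vanish. Conjugation handles $t<0$. Thus the law of $\langle\mu,Y\rangle-G(\mu)$ does not depend on $\mu$. ∎

### C.2 Two Neutral Measures

**Lemma 3.** *Each of the following densities is dominated by a neutral measure of finite cost.*

1. *$(1+\|y\|)^{-n-\delta}$ on $\mathbb R^n$, for any $\delta>\kappa$.*
2. *$w(y)=(1+|y_2|)^{-\theta_0}(1+\|y\|)^{-1-\theta_1}$ on $\mathbb R^2$.*

*Proof.* For part 1, let $\nu_k$ be the law of $n$ independent centered Cauchy variables of scale $2^k$. It is neutral, since $\hat\nu_k(x)=\exp(-2^k\sum_i|x_i|)$. Its cost is $O(2^{k\kappa})$, and its density is at least $c2^{-kn}$ on $\|y\|\le2^k$. A multiple of $\sum_{k\ge0}2^{-k\delta}\nu_k$ therefore works.

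For part 2, put $z_1=1-iy_1$, $z_2=1+iy_2$, and

$$
Q(y)=-z_2^{-\theta_0}\big(\sqrt{z_1}+\sqrt{z_2}\big)^{-2-2\theta_1}.
$$

When $\operatorname{Re}z_j>0$, both square roots lie in $|\arg z|<\boldsymbol\pi/4$, so $|\sqrt{z_1}+\sqrt{z_2}|^2\asymp|z_1|+|z_2|$. Hence $|Q|\asymp w$.

Let $\delta=\theta_0+\theta_1-1$, which exceeds $\kappa$. The integral of $w$ over $R\le\|y\|\le2R$ is $O(R^{-\delta})$. So $|Q|\,dy$ has finite cost.

For fixed real $y_2$, the function $Q$ is holomorphic in $\operatorname{Im}y_1\ge0$ and is $O(|y_1|^{-1-\theta_1})$ there. Closing the contour gives $\hat Q(x)=0$ for $x_1\ge0$. In the same way, holomorphy in $\operatorname{Im}y_2\le0$ gives $\hat Q(x)=0$ for $x_2\le0$. Thus $\hat Q$ vanishes on both $\mathbb R^2_+$ and $-\mathbb R^2_+$. Consequently, the transform of $\operatorname{Re}Q$ vanishes on $\mathbb R^2_+$.

Now consider the region $|y_1|\ge N(1+|y_2|)$. Uniformly on it, as $N\to\infty$,

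$$
Q=-z_2^{-\theta_0}z_1^{-1-\theta_1}(1+o(1)),\qquad|\arg z_1|=\boldsymbol\pi/2+o(1).
$$

It follows that $|\arg Q|\le(\theta_0+1-\theta_1)\boldsymbol\pi/2+o(1)$. Since $\theta_0<\theta_1$, we can fix $N$ so that $\operatorname{Re}Q\ge cw$ in this region.

Outside the region, $w+|Q|\le C(1+\|y\|)^{-2-\delta}$. Add a large multiple of the measure from part 1 to $c^{-1}\operatorname{Re}Q\,dy$. The sum dominates $w$ everywhere, is neutral, and has finite cost. ∎

### C.3 Norms of Exponentials

Put $\chi_1(t)=e^t\chi(t)$. For $\ell\in\mathbb C^3$, define

$$
e_\ell(x)=\chi_1(t(x))\,e^{-\langle\ell,x\rangle},\qquad k=1+\|\ell\| ,
$$

where the pairing is bilinear.

**Lemma 4.** *The map $\ell\mapsto e_\ell$ is an entire function with values in $\mathcal B$. If $\ell\in\mathbb R^3_+$, and the real vectors $\ell^1,\dots,\ell^n$ satisfy $|\ell^j_i|\le\ell_i$ for all $i,j$, then*

$$
\Big\|e_\ell(x)\prod_{j=1}^n\langle\ell^j,x\rangle\Big\|_*\le C_nk^{\theta_2}.
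$$

*Proof.* We interpolate between a crude bound for complex $\ell$ and a better bound for real $\ell$.

**Complex $\ell$.** Suppose that $F\in C^4(\mathbb R^3)$ is supported in a fixed compact set and vanishes on $-\mathbb R^3_+$. Its inverse Fourier transform is bounded by $C\|F\|_{C^4}(1+\|y\|)^{-4}$. Lemma 3(1) gives $\|F\|_*\le C\|F\|_{C^4}$.

Let $\rho$ be smooth, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1]$. The function $e_\ell(x)\prod_i\rho(x_i)$ agrees with $e_\ell$ on $\mathbb R^3_+$ and has fixed compact support. Its power series in $\ell$ converges in $C^4$, so the map is entire.

If $\operatorname{Re}\ell\in\mathbb R^3_+$, use $\prod_i\rho(kx_i)$ instead. On its support, $\operatorname{Re}\langle\ell,x\rangle\ge-3$. Each derivative costs a factor $O(k)$, and so

$$
\|e_\ell\|_*\le Ck^4\qquad(\operatorname{Re}\ell\in\mathbb R^3_+).\tag{12}
$$

**Real $\ell$.** On $\mathbb R^2$, the function $\chi_1(x_1+x_2)e^{-k|x_1|}$ is the transform of the density

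$$
\check\chi_1(y_2)\,\frac{k/\boldsymbol\pi}{k^2+(y_1-y_2)^2},
$$

where the inverse transform $\check\chi_1$ decays faster than every power. We have

$$
\frac{k}{k^2+z^2}\le2k^{\theta_1}(1+|z|)^{-1-\theta_1},\qquad 1+\|y\|\le(1+|y_1-y_2|)(1+|y_2|).
$$

Hence this density has modulus at most $Ck^{\theta_1}w(y)$. By Lemma 3(2), it is dominated by a neutral measure of cost $O(k^{\theta_1})$.

Push both measures forward to $\mathbb R^3$ by

$$
y\mapsto y_1\,\ell/k+y_2\,(\mathbf 1-\ell/k).
$$

For $\ell\in\mathbb R^3_+$, this map does not increase $\|y\|$. Its adjoint is $x\mapsto(\langle\ell,x\rangle/k,\ t(x)-\langle\ell,x\rangle/k)$, which maps $\mathbb R^3_+$ into $\mathbb R^2_+$ and preserves $t$. Neutrality is therefore preserved. The transform of the complex measure becomes $e_\ell$ on $\mathbb R^3_+$ and $0$ on $-\mathbb R^3_+$. Thus

$$
\|e_\ell\|_*\le Ck^{\theta_1}\qquad(\ell\in\mathbb R^3_+).\tag{13}
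$$

**Interpolation.** Let $\ell'$ be real with $|\ell'_i|\le\ell_i$. The function $z\mapsto\log\|e_{\ell+z\ell'}\|_*$ is subharmonic. By Eq. (12), it is at most $4\log k+C$ on the closed unit disc. By Eq. (13), it is at most $\theta_1\log k+C$ on $[-1,1]$.

The two-constant theorem (Ransford, 1995, §4.3) bounds it in each half-disc by

$$
\big(\omega(z)\theta_1+4(1-\omega(z))\big)\log k+C,
$$

where $\omega(z)$ is the harmonic measure of the diameter. As $z\to0$, we have $\omega(z)\to1$. So $\|e_{\ell+z\ell'}\|_*\le Ck^{\theta_2}$ on a disc whose radius depends only on $\theta_1$ and $\theta_2$.

Cauchy's estimate for the $n$th derivative at $0$ gives

$$
\|\langle\ell',x\rangle^ne_\ell\|_*\le C_nk^{\theta_2}.
$$

The claim follows by polarization, applied to the vectors $\ell'=\frac1n\sum_j\pm\ell^j$. ∎

### C.4 Assembling the Regularizer

Fix an integer $j>\alpha$. Two Gamma integrals give, on $\mathbb R^3_+$,

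$$
G_0(x)=\frac1{\Gamma(j-\alpha)\Gamma(\alpha)}\int_0^\infty\!\!\int_0^\infty x_1^j(x_1+x_2)\,e_{\ell(u,v)}(x)\,u^{j-\alpha-1}v^{\alpha-1}\,du\,dv,
$$

where $\ell(u,v)=(1+u+v,\ 1+v,\ 1)$.

Apply Lemma 4 with $j$ copies of $(1+u+v,0,0)$ and one copy of $(1+v,1+v,0)$. This yields

$$
\|x_1^j(x_1+x_2)\,e_{\ell(u,v)}\|_*\le C(1+u+v)^{\theta_2-j}(1+v)^{-1}.
$$

Since $\theta_2<\alpha<j$, the integral of the norm over $u$ converges. What remains is a constant times

$$
\int_0^\infty(1+v)^{\theta_2-\alpha-1}v^{\alpha-1}\,dv,
$$

which is finite because $\alpha>0$ and $\theta_2<1$.

The integrand is continuous with values in $\mathcal B$, so the double integral converges in $\mathcal B$. Point evaluations are continuous, so its value is $G_0$. Lemma 2 completes the proof of Thm. 2. ∎

## D Proof of Thm. 3: Errors with Cauchy Tails

**Sufficiency.** For each finite measure $\sigma$ on the unit sphere, there is a 1-stable vector $\eta_\sigma$ with

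$$
\log\mathbb Ee^{i\langle x,\eta_\sigma\rangle}=\int\psi(\langle x,y\rangle)\,\sigma(dy),
$$

and its coordinates have tails $O(1/R)$ (Samorodnitsky & Taqqu, 1994, §§1.2 and 2.3). By Eq. (5) and the constancy assumption, $\eta_{\sigma_\pm}$ realizes $-\int\langle\mu,y\rangle\log\langle\mu,y\rangle\,d\sigma_\pm$. Take $\xi=b+\eta_{\sigma_-}-\eta_{\sigma_+}$, with independent summands.

**Necessity.** For $T\ge2$, define a measure on the unit sphere by

$$
\Lambda_T(B)=\frac1{\log T}\,\mathbb E\big[\|\xi\|;\ \xi/\|\xi\|\in B,\ 0<\|\xi\|\le T\big].
$$

The tail assumption bounds its mass uniformly. Pass to a sequence $T\to\infty$ along which $\Lambda_T$ converges weakly to a measure $\Lambda$.

Let $c_R(x)=\max\{-R,\min\{x,R\}\}$. Since $T\,\mathbb P(\|\xi\|>T)=O(1)$ and $c_T$ is 1-Lipschitz, each $\mu\in M$ satisfies

$$
\int|\langle\mu,y\rangle|\,d\Lambda_T=\frac{\mathbb E|c_T(\langle\mu,\xi\rangle)|+O(1)}{\log T}=\frac{\mathbb E|c_T(Z)|+O(1)}{\log T}.
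$$

The same holds without absolute values. Hence both $\int|\langle\mu,y\rangle|\,d\Lambda$ and $\int\langle\mu,y\rangle\,d\Lambda$ are constant on $M$.

Compare the first integral at two points of $M$ and at their midpoint. Equality in the triangle inequality shows that $\langle\mu,y\rangle\langle\mu',y\rangle\ge0$ for $\Lambda$-almost every $y$. Letting the pair range over a countable dense set, we find that for almost every $y$, the function $\langle\cdot,y\rangle$ does not change sign on $M$.

Let $\sigma_-$ be the restriction of $\Lambda$ to those $y$ for which this function is nonnegative. Let $\sigma_+$ be the image of the rest under $y\mapsto-y$. Both measures satisfy the constancy condition.

Now put $k_T(x)=\int_0^Tc_R(x)\,dR/R$. Then $|k_T|\le T$, and

$$
k_T(x)=x(1+\log T-\log|x|)\qquad\text{for }|x|\le T.
$$

The quantity $\mathbb E[c_R(Z+g(\mu))-c_R(Z)]$ has modulus at most $\min\{2R,|g(\mu)|\}$, and it tends to $g(\mu)$ as $R\to\infty$. Therefore

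$$
\frac{\mathbb Ek_T(\langle\mu,\xi\rangle)-\mathbb Ek_T(Z)}{\log T}\longrightarrow g(\mu).
$$

On the other hand, splitting at $\|\xi\|=T$ gives

$$
\mathbb Ek_T(\langle\mu,\xi\rangle)=\langle\mu,b_T\rangle-\log T\int\langle\mu,y\rangle\log|\langle\mu,y\rangle|\,d\Lambda_T+O(1),
$$

where $b_T=\mathbb E[\xi(1+\log T-\log\|\xi\|);\ 0<\|\xi\|\le T]$. So

$$
g(\mu)+\int\langle\mu,y\rangle\log|\langle\mu,y\rangle|\,d\Lambda
$$

is a pointwise limit of affine functions on $M$, and is itself affine. On the simplex, it can be written as $\langle\mu,b\rangle$. This is Eq. (6).

**Only KL has this form.** Thm. 1 covers $\alpha=1$. Suppose that $\Omega_\alpha$ satisfies Eq. (6) on $\mathcal M_+$, and restrict it to the segment of App. A.1. With $\ell_j=\langle\mu^j,y\rangle\in[0,1]$,

$$
g_\alpha''(p)=\int\frac{(\ell_1-\ell_0)^2}{(1-p)\ell_0+p\ell_1}\,(\sigma_+-\sigma_-)(dy),
$$

where the integrand is zero if $\ell_0=\ell_1=0$. The right side is holomorphic on $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and is bounded by $C/|\operatorname{Im}p|$. By analytic continuation, the last expression in Eq. (9) obeys the same bound.

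If $\alpha<1$, its modulus at $p=i\varepsilon$ is of order $\varepsilon^{\alpha-2}$, which violates the bound as $\varepsilon\downarrow0$.

If $\alpha>1$, write it in the upper half-plane as

$$
m(p)^{-1-\alpha}(1-p)^{\alpha-2}\big(b_1z^{\alpha-2}+b_0\big),\qquad z=\frac p{1-p}.
$$

The last factor can vanish at a negative real $z$ only if α is an odd integer. In that case $\alpha\ge3$ and the zero is simple. There are two possibilities.

- If $m$ is not constant, it has a real zero $p_*\notin[0,1]$, at which $z$ is negative. The modulus at $p_*+i\varepsilon$ is at least $c\varepsilon^{-\alpha}$ for small $\varepsilon$.
- If $m$ is constant, take $p=iy$ with $y\to\infty$, so that $|z+1|\sim1/y$. The modulus is at least $cy^{\alpha-2}$, or at least $cy^{\alpha-3}$ with $\alpha\ge3$ when the last factor vanishes at $z=-1$.

Both violate the bound $C/|\operatorname{Im}p|$. Hence $\alpha=1$. ∎
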